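# Counting the Decay Exponents of Picard Iterations of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** The speed of a Picard iteration may depend on its starting point. We ask how many different speeds a single nonexpansive mapping can have. In $\mathbb{R}^d$, the iterations that converge to a given fixed point with error $n^{-\alpha+o(1)}$, $\alpha>0$, exhibit at most $2d$ values of $\alpha$. For a prescribed fixed point set, the exact maximum is the largest number of pairwise non-acute unit vectors in its normal cone, and proximal mappings attain it. The same count holds for separated log-convex rates, but it fails without some regularity of the rates. The upper bound extends to Hilbert spaces, where it is finite if the fixed point set has an interior point. The sharp bound is $2d-2$ for alternating projections between two convex sets, and $3^d-1$ if arbitrary norms are allowed. Finally, in Euclidean space, every positive finite exponent accounts for at least half a dimension of the mean square error from a Gaussian starting point, on average over scales.

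**Keywords** Nonexpansive mappings · Picard iteration · Sublinear convergence · Normal cone · Proximal mappings · Alternating projections

**Mathematics Subject Classification (2020)** 47H09 · 47J26 · 65K10 · 90C25 · 52C17

## 1 Introduction

Let $T$ be a nonexpansive self-mapping of a Hilbert space $\mathcal H$, and let $x_{n+1}=Tx_n$. When $T$ is averaged, an error bound yields one upper estimate of the error, valid for all starting points in a bounded set [8, 12]. Individual orbits can be much faster. Luke, Thao and Tam [12, Example 1] exhibit a mapping of the plane whose iterates approach the same fixed point linearly from one region and sublinearly from another. They go on to attach to each orbit its own rate function and its own implicit error bound [12, Lemma 2 and Proposition 1]. This raises a question: *how many essentially different rates can coexist at one fixed point?*

For linear mappings, the number of exponential rates is at most the dimension, because orbits with different rates are linearly independent. The nonlinear results known to us need additional structure. Exact rates for planar models are computed in [6]. Ochiai, Sekiguchi and Waki [13] find exact exponents that depend on the starting point for a polynomial instance of alternating projections. In continuous time, Ghisi, Gobbino and Haraux [9] divide the decaying solutions of semilinear equations into slow and spectrally fast ones. Kurdyka, Mostowski and Parusiński [11] show that the gradient trajectories of an analytic function have finitely many characteristic exponents at a critical point. To our knowledge, no bound on the number of sublinear rates of a general nonexpansive mapping has been given, and even finiteness has not been observed.

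Nonexpansiveness turns out to supply a substitute for linear independence: at suitably chosen scales, a slow orbit and a fast orbit cannot make an acute angle. Our first main result, Theorem 1 in Section 3, uses this to bound the number of exponents, or of separated log-convex rates, by a geometric invariant of the fixed point set. It covers all orbits whose limits lie in one open face of that set. No smoothness, error bound or averagedness is assumed. Our second main result, Theorem 2 in Section 4, shows that the bound is exact in finite dimensions, at every point of every closed convex set. Section 4 also gives the sharp counts for alternating projections and for arbitrary norms, together with examples showing that the hypotheses are needed. In Section 5 we prove that, in Euclidean space, a positive finite exponent attained by even one orbit can be detected from random starting points (Theorem 5). Section 2 contains the definitions.

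## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $T:\mathcal H\to\mathcal H$ is nonexpansive, and $C:=\operatorname{Fix}T$ is nonempty, hence closed and convex [5]. A self-mapping of a closed convex set $D$ is covered by composing it with the projector $P_D$. The space $\mathbb R^d$ is Euclidean, except in Theorem 4.

An orbit $x_n=T^nx_0$ is *proper* if it converges strongly, necessarily to some $x^*\in C$, and never reaches its limit. Its *errors* are $e_n:=\|x_n-x^*\|$. They form a *rate*, by which we mean a positive nonincreasing sequence tending to zero. Since $\|x^*-w\|\le\|x_n-w\|$ for all $w\in C$, we have

$$\operatorname{dist}(x_n,C)\le e_n\le 2\operatorname{dist}(x_n,C),\qquad 2\langle x_n-x^*,w-x^*\rangle\le e_n^2\quad\forall w\in C. \tag{1}$$

The last inequality expresses the known fact that orbits approach $C$ along normal directions [7, 15].

**Definition 1** Let $e$ and $e'$ be rates.

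(i) The rate $e$ has *exponent* $\alpha\in(0,\infty]$ if $-\log e_n/\log n\to\alpha$.

(ii) The rate $e$ is *log-convex* if $e_{n+1}/e_n$ is nondecreasing.

(iii) We write $e\asymp e'$ if $e_n/e_n'$ is bounded above and away from zero. We write $e'\prec e$ if $e'_n=o(e_{Kn})$ for every integer $K\ge1$.

Linear convergence has exponent $\infty$. The relation $e'\prec e$ says that $e'$ remains faster after any constant speed-up of $e$. It is transitive and invariant under $\asymp$.

**Definition 2** Rates $e^1,\dots,e^m$ are *separated* if one of the following holds:

(a) they have exponents $0<\alpha_1<\dots<\alpha_m\le\infty$;

(b) $e^m\prec\dots\prec e^1$, and each $e^i\asymp\lambda^i$ for a log-convex rate $\lambda^i$.

Case (b) distinguishes, for instance, all the rates of order $n^{-\alpha}(\log n)^{-\beta}$.

The *open face* $F_C(z)$ of $z\in C$ consists of $z$ and all $z'\in C$ such that the segment $[z,z']$ can be prolonged within $C$ at both ends. In finite dimensions, it is the relative interior of the smallest face of $C$ containing $z$. These sets are the *parts* of $C$ studied in [3].

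**Fact 1** (Harnack inequality) *Given $z_1,\dots,z_m\in F_C(z)$, there is $L\ge1$ such that $\ell(p)\le L\ell(q)$ for all $p,q\in\{z,z_1,\dots,z_m\}$ and all affine functions $\ell$ that are nonnegative on $C$.*

*Proof* If $q+\delta(q-p)\in C$ with $\delta>0$, then $\ell(p)\le(1+1/\delta)\ell(q)$. This compares each $\ell(z_i)$ with $\ell(z)$ in both directions. □

**Definition 3** For $z\in C$ and $\varepsilon\ge0$, let $\nu_\varepsilon(C,z)$ be the supremum of the integers $m\ge 0$ for which there are unit vectors $u_1,\dots,u_m$ with

$$\langle u_i,w-z\rangle\le\varepsilon\quad\forall i,\ \forall w\in C,\qquad\quad \langle u_i,u_j\rangle\le\varepsilon\quad\forall i\ne j. \tag{2}$$

We set $\nu(C,z):=\min_{\varepsilon>0}\nu_\varepsilon(C,z)\in\mathbb N\cup\{\infty\}$.

Thus $\nu_0(C,z)$ counts pairwise non-acute unit vectors in the normal cone $N_C(z)$.

**Lemma 1** *The following assertions hold.*

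(i) *If $\mathcal H=\mathbb R^d$, then $\nu(C,z)=\nu_0(C,z)\le2(d-\dim F_C(z))$.*

(ii) *If $C$ contains a closed ball with center $w$ and radius $\rho>0$, then $\nu(C,z)\le\|z-w\|^2/\rho^2$.*

*Proof* (i): The equality follows from compactness of the sphere. Fact 1, applied to $\langle u,z-\cdot\rangle$, shows that every $u\in N_C(z)$ is orthogonal to $F_C(z)-z$. By Rankin's theorem [14], $\mathbb R^k$ contains at most $2k$ unit vectors with pairwise nonpositive inner products.

(ii): Testing (2) at $w+\rho u_i$ gives $\langle u_i,z-w\rangle\ge\rho-\varepsilon$. Summing over $i$ yields $m(\rho-\varepsilon)\le\|z-w\|\sqrt{m+m^2\varepsilon}$. Fix a finite $m\le\nu(C,z)$ and let $\varepsilon\searrow0$. □

## 3 Upper Bounds on the Number of Rates

**Theorem 1** (Number of rates) *Let $T:\mathcal H\to\mathcal H$ be nonexpansive and let $z\in C=\operatorname{Fix}T$. If $m$ proper orbits have limits in $F_C(z)$ and separated error sequences, then*

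$$m\le\nu(C,z).$$

*In particular, the proper orbits with limits in $F_C(z)$ have at most $\nu(C,z)$ distinct exponents in $(0,\infty]$.*

The proof compares the orbits at different times. Each faster orbit is taken much closer to its limit than the slower ones, and it must almost finish converging before their errors change appreciably.

**Definition 4** Let $0<\varepsilon<1$. Rates $e^1,\dots,e^m$ are *$\varepsilon$-staggered* if there are indices $n_1,\dots,n_m$ and positive integers $k_1,\dots,k_{m-1}$ such that the numbers $r_i:=e^i_{n_i}$ are at most $\varepsilon$ and

$$r_j\le\varepsilon r_i,\qquad e^j_{n_j+k_i}\le\varepsilon r_j,\qquad r_i-e^i_{n_i+k_i}\le\varepsilon r_j\qquad\forall\, i<j. \tag{3}$$

**Proposition 1** (Staggered orbits are almost non-acute) *Let $x^1,\dots,x^m$ be proper orbits with limits $z_1,\dots,z_m\in F_C(z)$, and let $L$ be as in Fact 1. If their errors are $\varepsilon$-staggered, then the unit vectors $u_i:=(x^i_{n_i}-z_i)/r_i$ satisfy (2) with $3L\varepsilon$ in place of $\varepsilon$.*

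*Proof* By (1), the affine function $\ell(w):=r_i/2-\langle u_i,w-z_i\rangle$ is nonnegative on $C$. Hence, for $w\in C$,

$$\langle u_i,w-z\rangle=\ell(z)-\ell(w)\le L\ell(z_i)\le L\varepsilon/2 .$$

Now fix $i<j$ and write $x=x^i_{n_i}$, $y=x^j_{n_j}$, $p=z_i$, $q=z_j$ and $k=k_i$. The function

$$\Delta_x(w):=\|x-w\|^2-\|T^kx-w\|^2$$

is affine and nonnegative on $C$, and so is $\Delta_y$. We apply the identity

$$\|x-y\|^2=\|x-q\|^2+\|y-p\|^2-\|p-q\|^2-2\langle x-p,y-q\rangle$$

to $(x,y)$ and to $(T^kx,T^ky)$ and subtract. Nonexpansiveness and Fact 1 give

$$\begin{aligned}2\langle x-p,y-q\rangle&\le2\langle T^kx-p,T^ky-q\rangle+\Delta_x(q)+\Delta_y(p)\\&\le2\|T^kx-p\|\,\|T^ky-q\|+L\Delta_x(p)+L\Delta_y(q).\end{aligned}$$

By (3), the last three terms are at most $2\varepsilon r_ir_j$, $2L\varepsilon r_ir_j$ and $Lr_j^2\le L\varepsilon r_ir_j$, respectively. Dividing by $2r_ir_j$ gives $\langle u_i,u_j\rangle\le3L\varepsilon$. □

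The next two lemmas concern only real sequences. For a rate $e^i$, let

$$\tau_i(s):=\min\{n:\ e^i_n\le2^{-s}\}.$$

**Lemma 2** *Let $e^1,\dots,e^m$ be rates, let $s\ge0$, and let $h\ge1$ be an integer. Put*

$$P_i:=\tau_i(s+2ih)-\tau_i(s+(2i-1)h),\qquad Q_i:=\tau_i(s+(2m+1)h)-\tau_i(s).$$

*If $P_m\ge1$ and $P_i>4^{mh}Q_j$ for all $i<j$, then the rates are $2^{-h}$-staggered.*

*Proof* Let $\varepsilon:=2^{-h}$ and $\omega:=2^{-s}\varepsilon^{2m+1}$. The set

$$W_i:=\{n:\ 2^{-s}\varepsilon^{2i}<e^i_n\le2^{-s}\varepsilon^{2i-1}\}$$

consists of $P_i$ consecutive integers. Every choice of $n_i\in W_i$ gives $r_i\le\varepsilon$, $\omega\le\varepsilon r_i$, and $r_j\le\varepsilon r_i$ for $i<j$.

For $i<m$, put $k_i:=\max_{j>i}Q_j\ge P_m\geq 1$. If $i<j$, then $n_j+k_i\ge\tau_j(s)+Q_j$, so $e^j_{n_j+k_i}\le\omega$. This is the second inequality in (3).

Choose $n_m\in W_m$ arbitrarily. For $i<m$, the set $W_i$ contains an arithmetic progression with difference $k_i$ and $\varepsilon^{-2m}+1$ terms. The total decrease of $e^i$ along it is at most $2^{-s}\varepsilon$. Hence some term $n_i$ satisfies $e^i_{n_i}-e^i_{n_i+k_i}\le\omega$, which gives the third inequality. □

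**Lemma 3** *Separated rates are $\varepsilon$-staggered for every $\varepsilon\in(0,1)$.*

*Proof* It suffices to verify the hypotheses of Lemma 2 for arbitrarily large $h$.

*Case* (a). Here $\tau_i(s)=2^{s/\alpha_i+o(s)}$, with $1/\infty=0$. Choose $\delta\in(0,1/(2m))$ such that

$$\frac{1-2m\delta}{\alpha_i}>2m\delta+\frac{1+2\delta}{\alpha_j}\qquad\forall\, i<j. \tag{4}$$

For large $n$, put $\sigma:=-\log_2e^m_n$, $h:=\lceil\delta\sigma\rceil$ and $s:=\sigma-(2m-1)h>0$. Then $n\in W_m$, so $P_m\ge1$.

For $i<m$, the exponent $\alpha_i$ is finite, so the subtracted term in $P_i$ is negligible as $n\to\infty$. Therefore

$$\log_2P_i\ge\frac{1-2m\delta}{\alpha_i}\,\sigma+o(\sigma),\qquad \log_2(4^{mh}Q_j)\le\Big(2m\delta+\frac{1+2\delta}{\alpha_j}\Big)\sigma+o(\sigma).$$

By (4), Lemma 2 applies for all large $n$.

*Case* (b). Normalize $\lambda^i_0=1$. The piecewise affine interpolant of $n\mapsto-\log_2\lambda^i_n$ is concave, strictly increasing and unbounded. Its inverse $\psi_i:\mathbb R_+\to\mathbb R_+$ is convex with $\psi_i(0)=0$, and its slopes are bounded away from zero. Since $e^i\asymp\lambda^i$, there is $b>0$ with

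$$\psi_i(s-b)\le\tau_i(s)\le\psi_i(s+b)\qquad\forall s\ge b,\ \forall i.$$

The increments $p_i(s):=\psi_i(s+1)-\psi_i(s)$ are positive and nondecreasing. Fix an integer $h\ge2b+1$ and put $H:=(2m+2)h$. Convexity gives

$$P_i\ge p_i(s)>0,\qquad Q_j\le Hp_j(s+H)\qquad\forall s\ge b. \tag{5}$$

Let $i<j$, let $K\ge1$ be an integer, and put $n:=\lceil\psi_i(s)/K\rceil$. Then $\lambda^i_{Kn}\le2^{-s}$. Since $\lambda^j\prec\lambda^i$, we have $\lambda^j_n\le2^{-s-H}$ for large $s$, that is, $\psi_j(s+H)\le n$. As $K$ is arbitrary, $\psi_j(s+H)=o(\psi_i(s))$.

Consequently, for each $\eta>0$ there is $M\ge0$ such that

$$\sum_{s=0}^{S-1}\big(p_j(s+H)-\eta\, p_i(s)\big)\le\psi_j(S+H)-\eta\,\psi_i(S)\le M\qquad\forall S\ge 1 .$$

Summation by parts with the nonincreasing weights $1/p_i(s)$ yields

$$\sum_{s=0}^{S-1}\frac{p_j(s+H)}{p_i(s)}\le\eta S+\frac{M}{p_i(0)}.$$

Thus the nonnegative sequence $\sum_{i<j}p_j(s+H)/p_i(s)$ has Cesàro limit zero. At some integer $s\ge b$ it is smaller than $4^{-mh}/H$. By (5), Lemma 2 applies at this $s$. □

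*Proof of Theorem 1* By Lemma 3 and Proposition 1, $m\le\nu_{3L\varepsilon}(C,z)$ for all $\varepsilon\in(0,1)$, and $L$ does not depend on $\varepsilon$. □

**Corollary 1** *For a nonexpansive $T$, the number of exponents of proper orbits with limits in $F_C(z)$ is at most*

(i) *$2(d-\dim F_C(z))$, if $\mathcal H=\mathbb R^d$;*

(ii) *one, if $\mathcal H=\mathbb R^d$ and any two nonzero vectors of $N_C(z)$ make an acute angle;*

(iii) *$\|z-w\|^2/\rho^2$, in any Hilbert space, if $C$ contains the ball with center $w$ and radius $\rho>0$.*

*If $C\subset\mathbb R^d$ is a polyhedron, then all proper orbits of $T$ together have finitely many exponents.*

*Proof* Combine Theorem 1 with Lemma 1. A polyhedron has finitely many faces. □

Theorem 1 counts all linear rates as one. The linear factors can form a continuum (see Example 2), but those near $1$ are confined to finitely many bands.

**Corollary 2** (Bands of linear rates) *Suppose $\nu:=\nu(C,z)<\infty$. Consider the proper orbits converging to $z$ for which $\operatorname{dist}(x_{n+1},C)/\operatorname{dist}(x_n,C)$ has a limit $c\in[1/2,1)$. The numbers $t=1/\log_2(1/c)$ lie in a union of at most $\nu$ intervals $[a,Ka]$, where $K$ depends only on $C$ and $z$. In particular, these factors $c$ are bounded away from $1$.*

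*Proof* Let $m:=\nu+1$. Choose $h\ge4$ with $\nu_{3\cdot2^{-h}}(C,z)=\nu$, and put $K:=4^{mh}(2m+2)h$. Suppose that $m$ of the numbers satisfy $t_i>Kt_{i+1}$ for $i<m$. By (1), for large $s$,

$$P_i\ge(h-1)t_i-2\ge t_i\ge1,\qquad Q_j\le((2m+1)h+1)t_j+2\le(2m+2)h\,t_j.$$

Lemma 2 and Proposition 1 with $L=1$ give $m\le\nu$, a contradiction.

Now cover the numbers $t$ successively by intervals $[a,Ka]$, where $a$ is the infimum of those not yet covered. If $\nu$ intervals did not suffice, we could select a chain as above, starting from an uncovered number. □

## 4 Existence of Mappings with Prescribed Rates

In finite dimensions, the count in Theorem 1 is the only obstruction. We first construct each rate on a line, much as is done for gradient flows in [16], and then combine the pieces. Recall that $\operatorname{prox}_f=(\mathrm{Id}+\partial f)^{-1}$ is firmly nonexpansive and that its fixed points are the minimizers of $f$ [5].

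**Theorem 2** (Realization) *Let $C\subset\mathcal H$ be closed and convex, let $z\in C$, and let $m$ be an integer with $1\le m\le\nu_0(C,z)$. Let $\lambda^1,\dots,\lambda^m$ be rates that are convex sequences. Then there is a continuous convex function $f$ such that $T=\operatorname{prox}_f$ has fixed point set $C$ and has orbits converging to $z$ with errors exactly $\lambda^1,\dots,\lambda^m$.*

*Consequently, in $\mathbb R^d$ the bound of Theorem 1 is attained for every $C$ and $z$, with arbitrarily prescribed exponents or separated log-convex rates.*

*Proof* Assume $z=0$ and take $u_1,\dots,u_m$ satisfying (2) with $\varepsilon=0$. The differences $\lambda^i_n-\lambda^i_{n+1}$ are positive, nonincreasing and tend to zero. Interpolation therefore gives a continuous nondecreasing function $a_i:\mathbb R\to\mathbb R_+$ that vanishes exactly on $(-\infty,0]$ and satisfies

$$a_i(\lambda^i_{n+1})=\lambda^i_n-\lambda^i_{n+1}\qquad\forall n.$$

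Put $a_0:=\min_{1\le i\le m}a_i$ and $f_i(t):=\int_0^ta_i$ for $0\le i\le m$. Define

$$f(x):=\max\big\{f_0(\operatorname{dist}(x,C)),\ f_1(\langle x,u_1\rangle),\dots,f_m(\langle x,u_m\rangle)\big\}.$$

This function is continuous, convex and nonnegative, and its zero set is $C$. Thus $\operatorname{Fix}T=C$.

At $x=tu_i$ with $t\ge0$, the terms with index $j\notin\{0,i\}$ vanish, and $f_0(\operatorname{dist}(x,C))\le f_i(t)$. The term with index $i$ is therefore maximal, so $a_i(t)u_i\in\partial f(tu_i)$. Taking $t=\lambda^i_{n+1}$ gives $T(\lambda^i_nu_i)=\lambda^i_{n+1}u_i$.

The last assertion follows from Lemma 1(i), because log-convex rates, including $(n+1)^{-\alpha}$ and $2^{-n}$, are convex. □

For $C=\{0\}\subset\mathbb R^d$, the signed coordinate vectors give $2d$ exponents. Alternating projections, the setting of [12, Example 1], lose one dimension when only finite exponents are counted.

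**Theorem 3** (Alternating projections) *Let $A,B\subset\mathbb R^d$ be closed convex sets, let $z\in C=A\cap B$, and let $T=P_AP_B$. The proper orbits with limits in $F_C(z)$ have at most $2d-2$ distinct finite exponents. Any $2d-2$ positive numbers are exponents for some pair with $A\cap B=\{0\}$.*

*Proof* It is standard that $\operatorname{Fix}T=A\cap B$ [5]. If the relative interiors of $A$ and $B$ meet, then all orbits converge linearly [4], and no finite exponent occurs. Otherwise, a hyperplane with unit normal $v$ separates $A$ and $B$, and it contains $C$. For $n\ge1$, the points $x_n$ and $P_Bx_n$ lie in opposite closed half-spaces. Firm nonexpansiveness of $P_B$ then gives

$$\langle v,x_n-x^*\rangle^2\le\|x_n-P_Bx_n\|^2\le e_n^2-e_{n+1}^2. \tag{6}$$

Take $m$ orbits with distinct finite exponents, listed in increasing order. Append the rate $e^{m+1}_n:=2^{-n}$ to their errors and apply Lemma 3. By (3) with $j=m+1$, we have $r_i-e^i_{n_i+1}\le\varepsilon r_i$ for all $i\le m$. For small $\varepsilon$, (6) shows that the vectors $u_1,\dots,u_m$ of Proposition 1 satisfy $\langle v,u_i\rangle^2\le2\varepsilon$. Letting $\varepsilon\searrow0$ along a subsequence gives $m$ pairwise non-acute unit vectors in $v^\perp$. Hence $m\le2(d-1)$.

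Conversely, let $u_1,\dots,u_{2d-2}$ be the signed coordinate vectors of $\mathbb R^{d-1}$. Given $\alpha_i>0$, put

$$p_i:=1+\frac1{2\alpha_i},\qquad \phi(x):=\sum_i\langle x,u_i\rangle_+^{p_i},\qquad A:=\mathbb R^{d-1}\times\{0\},\qquad B:=\operatorname{epi}\phi .$$

Then $A\cap B=\{0\}$, and $T$ acts on $A$ as $\operatorname{prox}_{\phi^2/2}$. It has orbits $t_nu_i$ with $t_n=t_{n+1}+p_it_{n+1}^{2p_i-1}$ and $t_n\searrow0$. As $t_{n+1}^{-1/\alpha_i}-t_n^{-1/\alpha_i}\to p_i/\alpha_i$, we obtain $t_n\asymp n^{-\alpha_i}$. □

Other norms allow exponentially many exponents.

**Theorem 4** (Arbitrary norms) *Let $T$ be nonexpansive on a real normed space of dimension $d$. If $m$ proper orbits have the same limit and separated errors, then $m\le3^d-1$. For the maximum norm, any $3^d-1$ positive numbers are exponents of some mapping $T=\frac12(\mathrm{Id}+R)$ with $R$ nonexpansive and $\operatorname{Fix}T=\{0\}$.*

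*Proof* Let the limit be $0$. Apply Lemma 3 with $\varepsilon<1/2$ and put $u_i:=x^i_{n_i}/r_i$. For $i<j$, nonexpansiveness of $T^{k_i}$ and (3) give

$$\|r_iu_i-r_ju_j\|\ge e^i_{n_i+k_i}-e^j_{n_j+k_i}\ge r_i-2\varepsilon r_j .$$

The convex function $\theta\mapsto\|u_i-\theta u_j\|$ equals $1$ at $0$ and is at least $1-2\varepsilon\theta$ at $\theta=r_j/r_i<1$. Hence $\|u_i-u_j\|\ge1-2\varepsilon$.

We now use Hadwiger's volume argument [10]. The open balls of radius $\rho=\frac12-\varepsilon$ about $0,u_1,\dots,u_m$ are disjoint and lie in the ball of radius $1+\rho$ about $0$. So $m+1\le(1+1/\rho)^d$, which tends to $3^d$ as $\varepsilon\searrow0$.

For the converse, let $m=3^d-1$ and $0<\alpha_1<\dots<\alpha_m<\infty$. List the nonzero vectors $u_1,\dots,u_m$ of $\{-1,0,1\}^d$ in order of nonincreasing support size. Put $\mu_i(t):=t-2t^{1+1/\alpha_i}$. On a sufficiently small interval $[0,t_0]$, these functions are nondecreasing and $1$-Lipschitz, and $0\le\mu_m(t)\le\dots\le\mu_1(t)\le t$. Define

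$$R(tu_i):=\mu_i(t)u_i,\qquad 0\le t\le t_0.$$

This mapping is nonexpansive on each segment. To compare two segments, let $i<j$ and $\Delta:=\|su_i-tu_j\|_\infty$. By our ordering, $u_j$ differs from $u_i$ somewhere on the support of $u_i$, so $\Delta\ge s$. In a coordinate where the entries of $u_i$ and $u_j$ have nonpositive product, applying $R$ does not increase the absolute difference. If there is a coordinate where their product is $1$, then

$$\mu_i(s)-\mu_j(t)\le s\le\Delta,\qquad \mu_j(t)-\mu_i(s)\le\mu_i(t)-\mu_i(s)\le|t-s|\le\Delta .$$

Thus $R$ is nonexpansive on the union of the segments.

Extend each coordinate of $R$ to a $1$-Lipschitz function on the whole space by McShane's formula, and truncate it at $\pm\mu_1(\min\{\|x\|_\infty,t_0\})$. The resulting mapping is nonexpansive, is unchanged on the segments, and satisfies $\|Rx\|_\infty<\|x\|_\infty$ for $x\ne0$. Finally, $T(tu_i)=(t-t^{1+1/\alpha_i})u_i$, so the orbit of $t_0u_i$ has errors of order $n^{-\alpha_i}$. □

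The log-convexity in Definition 2(b) cannot be omitted. Nor can the limit in Definition 1(i) be replaced by a lower limit.

*Example 1* (A continuum of irregular rates on the line) Let $v_k:=4^{-k!}$ for $k\geq 1$. Let $a:\mathbb R\to\mathbb R$ be the odd continuous function that equals $v_1$ on $[v_1,\infty)$, equals $v_k$ on $[v_k,v_{k-1}/3]$ for $k\ge2$, and is affine on the intervening intervals. Its slopes lie in $[0,3/2]$. Hence $T:=\mathrm{Id}-a$ is averaged, and $\operatorname{Fix}T=\{0\}$.

For $\theta\in(0,1)$, put

$$m_k:=\lceil v_k^{\theta-1}\rceil,\qquad y_k:=\sum_{l\ge k}m_lv_l\sim v_k^\theta .$$

There is $k_0$ with $y_k\le v_{k-1}/3$ for all $k\ge k_0$. The orbit $x^\theta$ starting at $y_{k_0}$ moves from $y_k$ to $y_{k+1}$ in exactly $m_k$ steps of length $v_k$. It arrives at a time $N_k^\theta\sim v_k^{\theta-1}$.

Let $\theta<\theta'$ and fix $K$. For large $k$ and $N^{\theta'}_{k-1}\le n<N^{\theta'}_k$, we have $Kn\le m_k/2$. Therefore $x^\theta_{Kn}\ge v_k^\theta/2$, whereas $x_n^{\theta'}\le2v_k^{\theta'}$. So $x^{\theta'}\prec x^\theta$ whenever $\theta<\theta'$. Moreover, $x^\theta_n\le y_k$ for $N^\theta_{k-1}\le n\le N^\theta_k$, and $x^\theta_n\ge v_k^\theta/2$ at $n=\lfloor m_k/2\rfloor$. It follows that

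$$\liminf_{n\to\infty}\frac{-\log x^\theta_n}{\log n}=\frac{\theta}{1-\theta},$$

and these lower limits fill $(0,\infty)$.

*Example 2* (The remaining hypotheses)

(i) *The relation $\prec$ cannot be weakened to $e'_n=o(e_n)$.* On $\mathbb R^2$, fix a unit vector $u$ and let $Tx:=\big(\frac12+\frac{\langle x,u\rangle}{8\|x\|}\big)x$, with $T0:=0$. This mapping is $\frac34$-Lipschitz, and it has orbits with errors $c^n$ for every $c\in[\frac38,\frac58]$.

(ii) *The restriction on the limits is needed.* Let $u_k:=(\cos2^{-k},\sin2^{-k})$, and choose $\varepsilon_k\in(0,1)$ with $(1+\varepsilon_k)\langle u_k,u_l\rangle\le1$ for all $l\ne k$. Enumerate the positive rationals as $(\alpha_k)$. Construct $f_k$ from $\lambda^k_n:=\varepsilon_k(n+1)^{-\alpha_k}$ as in Theorem 2. The proximal mapping of $\sup_kf_k(\langle\cdot,u_k\rangle-1)$ has the orbits $(1+\lambda_n^k)u_k$. Thus one planar mapping has every positive rational exponent.

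(iii) *When $\nu(C,z)=\infty$, a continuum of exponents can occur.* Let $T$ be multiplication by $1-t$ on $L^2(0,1)$. For every $\alpha>0$, the orbit of $t^{\alpha-1/2}$ has errors of order $n^{-\alpha}$.

## 5 Detection of Exponents from Random Starting Points

An exponent may be attained only on a null set of starting points. We show that it nevertheless affects typical starting points, by an amount that also explains the number $2d$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$ and let $z\in\operatorname{Fix}T$. For $s\in\mathbb N$ and $\beta>0$, define

$$D(s,\beta):=4^s\,\mathbb E\,\big\|T^{\lfloor2^{\beta s}\rfloor}(z+2^{-s}g)-z\big\|^2 .$$

This quantity lies in $[0,d]$ and is nonincreasing in $\beta$. If $T$ is the projector onto a closed convex cone and $z=0$, it is the statistical dimension of the cone [2], which is $1/2$ for a ray.

**Fact 2** (Sudakov–Fernique inequality [1, Theorem 2.2.3]) *Let $(X_t)$ and $(Y_t)$ be Gaussian vectors with the same finite index set. If $\mathbb EX_t=\mathbb EY_t$ and $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\max_tX_t\le\mathbb E\max_tY_t$.*

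**Theorem 5** (Half a dimension for each exponent) *Let $T:\mathbb R^d\to\mathbb R^d$ be nonexpansive, and suppose that some proper orbit converges to $z$ with exponent $\alpha\in(0,\infty)$. If $0<\beta<1/\alpha<\beta'$, then*

$$\liminf_{S\to\infty}\frac1S\sum_{s=1}^S\big(D(s,\beta)-D(s,\beta')\big)\ge\frac12. \tag{7}$$

*The constant $1/2$ is best possible in every dimension.*

*Proof* Assume $z=0$ and denote the orbit by $(x_n)$. Fix $\gamma\in(0,1/2)$ with $\beta+3\gamma d<(1-\gamma)/\alpha$. Below, $s$ is a large integer and $r:=2^{-s}$. All $o(1)$ terms refer to $s\to\infty$ and do not depend on $g$.

*Step 1: a power of $T$ almost fixes the tail of the orbit.* The indices with $r^{1-\gamma}<e_n\le r^{1-2\gamma}$ form an interval of length $2^{(1-\gamma)s/\alpha+o(s)}$. Sample the corresponding iterates at spacing $\lceil2^{\beta s}\rceil$. The ball of radius $r^{1-2\gamma}$ contains at most $3^d2^{3\gamma ds}$ points with mutual distances greater than $r^{1+\gamma}$. By the choice of $\gamma$, two sampled iterates $x_{n_0}$ and $x_{n_0+k}$ are therefore within $r^{1+\gamma}$ of each other. Here $2^{\beta s}\le k\le2^{s/\alpha}$, and nonexpansiveness gives

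$$\|T^kx_n-x_n\|\le r^{1+\gamma}\qquad\forall n\ge n_0. \tag{8}$$

This covers all iterates of norm at most $r^{1-\gamma}$. It also gives $e_n-e_{n+1}\le r^{1+\gamma}$ for $n\ge n_0$. For fixed $t>0$, let $\xi_{s,t}$ be the first iterate of norm at most $tr$, and let $u_{s,t}:=\xi_{s,t}/\|\xi_{s,t}\|$. It follows that $\|\xi_{s,t}\|/r\to t$.

*Step 2: a higher power sends the orbit almost to zero.* Let $N:=\lfloor2^{\beta's}\rfloor$, $y:=r^{-1}T^k(rg)$ and $y':=r^{-1}T^N(rg)$. Then $\|y'\|\le\|y\|\le\|g\|$ and

$$D(s,\beta)-D(s,\beta')\ge\mathbb E\big(\|y\|^2-\|y'\|^2\big). \tag{9}$$

Since $\alpha\beta'>1$, we have $\|T^{N-k}\xi_{s,t}\|\le e_{N-k}=o(r)$. Nonexpansiveness of $T^{N-k}$ gives $\|y'\|\le\|y-tu_{s,t}\|+o(1)$. Hence

$$\|y\|^2-\|y'\|^2\ge2t\langle y,u_{s,t}\rangle-t^2-o(1)(1+\|g\|). \tag{10}$$

*Step 3: for most $s$, we can replace $y$ by $g$ on the right of (10).* Fix $\eta\in(0,1)$ and a positive integer $q$ with $2^qt\ge1/\eta$. Call $s$ *good for $t$* if there is an integer $s'$ with

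$$q\le s-s'\le\gamma s/2\qquad\text{and}\qquad\|u_{s',t}-u_{s,t}\|\le\eta .$$

Partition the unit sphere into $J$ sets of diameter at most $\eta$. Consider a block of consecutive integers of any fixed length, sufficiently far out. Within it, every visit of $u_{s,t}$ to one of these sets, at least $q$ steps after the first visit, is good. So the block contains at most $Jq$ integers that are not good. As its length is arbitrary, the good integers have density one.

For a large good $s$, write $u':=u_{s',t}$ and $\xi_{s',t}=r\rho u'$. Then $\rho=2^{s-s'}t(1+o(1))$, so $1/(2\eta)\le\rho\le r^{-\gamma}$. Applying (8) to $\xi_{s',t}$ gives

$$\rho-\langle y,u'\rangle\le\|y-\rho u'\|\le\|g-\rho u'\|+r^\gamma\le\rho-\langle g,u'\rangle+\frac{\|g\|^2}{2\rho}+r^\gamma .$$

Since $\|y-g\|\le2\|g\|$, we conclude that

$$\langle y,u_{s,t}\rangle\ge\langle g,u_{s,t}\rangle-\eta\big(\|g\|^2+2\|g\|\big)-r^\gamma. \tag{11}$$

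*Step 4: comparison with a ray.* Let $G\subset\mathbb R_+$ be a finite set containing $0$, and put $u_{s,0}:=0$. If $s$ is good for all positive $t\in G$, then (9)–(11) yield

$$D(s,\beta)-D(s,\beta')\ge\mathbb E\max_{t\in G}\big(2t\langle g,u_{s,t}\rangle-t^2\big)-6d\eta\max G-o(1).$$

Because $\|tu_{s,t}-t'u_{s,t'}\|\ge|t-t'|$, Fact 2 bounds this expectation below by $\mathbb E\max_{t\in G}(2tg_1-t^2)$, where $g_1$ is a standard normal variable. These $s$ have density one, and all terms in (7) are nonnegative. Average over $s$, let $\eta\searrow0$, and then let $G$ increase to the nonnegative rationals. By monotone convergence, the left side of (7) is at least

$$\mathbb E\sup_{t\ge0}(2tg_1-t^2)=\mathbb E(g_1)_+^2=\tfrac12 .$$

For optimality, take a mapping with $2d$ finite exponents at $0$, as provided by Theorem 2. Choose $2d+1$ values of $\beta$ that interlace their reciprocals. The $2d$ successive differences of $D(s,\cdot)$ sum to at most $d$, and each satisfies (7). Hence each has Cesàro limit exactly $1/2$. □
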